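\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tx}{\tilde x}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{An Elementary Analysis of the Proximal Algorithm\\ for Sampling from Non-smooth Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the proximal algorithm of Liang and Chen for sampling from a convex Lipschitz potential. We give a short, self-contained proof of their complexity bound $\tilde{\cal O}(d\varepsilon^{-1})$ for total variation error $\varepsilon$, for the same algorithm and the whole range of its parameters. The proof rests on two observations. First, the contraction of the restricted Gaussian oracle follows from perturbing an optimal coupling by one accept/reject move. No functional inequality, diffusion or smoothing is needed. Second, the gap between an $M$-Lipschitz function and an affine minorant is $2M$-Lipschitz. This bounds both the number of bundle iterations and the number of rejections. The resulting complexity has an explicit constant and no hidden logarithms.
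\end{abstract}

\section{Introduction}\label{sec:intro}

Sampling from a density proportional to $\exp(-f)$ is a basic task in Bayesian inference and scientific computing. It is usually carried out by Markov chain Monte Carlo, and the standard guarantees ask for a Lipschitz gradient of the potential $f$. This excludes common potentials such as norms and hinge losses.

Liang and Chen \cite{LC21} gave an algorithm for potentials that are only convex and $M$-Lipschitz. It adds a small quadratic to $f$ and runs the alternating sampling framework (ASF) of Lee, Shen and Tian \cite{LST}. Every ASF step calls a restricted Gaussian oracle (RGO), which they realize by a proximal bundle method followed by rejection sampling. Their main theorem \cite[Theorem 4.2]{LC21} gives the complexity $\tilde{\cal O}(M^2d\sqrt{{\cal M}_4}\,\varepsilon^{-1})$ for suitable parameters, where ${\cal M}_4$ is a fourth moment of the target. Its proof imports the mixing time of ASF from \cite{LST}, the complexity of the bundle method from \cite{LM}, and the regularization error from \cite{CDJB}. The number of rejections is bounded through a radial integral and estimates of the Gamma function.

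{\bf Our contributions.} We prove this theorem (Theorem \ref{thm:f} below) without importing any of these ingredients. Two short lemmas do the work.

Lemma \ref{lem:contract} says that the RGO is a contraction. To prove it, we couple two RGO outputs optimally and offer both the same small move, to be accepted or rejected so that their laws are preserved. The cost of the coupling cannot fall. In the limit of small moves, this is exactly the inequality needed to repeat the textbook proof that a proximal map contracts.

Lemma \ref{lem:gap} says that the gap between an $M$-Lipschitz function and an affine minorant is $2M$-Lipschitz. Applied to the cutting-plane model, it bounds the number of bundle iterations. Applied to $f$, it bounds the number of rejections.

Besides basic calculus, convexity and probability, we use only two facts. A finite convex function is differentiable almost everywhere. Two laws on $\R^d$ with finite second moments have a coupling that minimizes $\E\|X-X'\|^2$; this follows from weak compactness \cite[Theorem 4.1]{Villani}, and we need nothing about the structure of the minimizer.

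{\bf Related Work.} The statement of Lemma \ref{lem:contract} is due to Lee, Shen and Tian \cite[Lemma 2]{LST}, who use the logarithmic Sobolev and Talagrand inequalities. Chen, Chewi, Salim and Wibisono \cite{CCSW} reprove it by Wasserstein subdifferential calculus, and also analyze ASF along the heat flow. Another route is to differentiate in the center of the RGO and invoke the Brascamp--Lieb inequality \cite{BL}. These arguments are short once their tools are granted, but the tools carry the difficulty.

Closest to our argument is the synchronous coupling of two Langevin diffusions, used in \cite[Proposition 19]{VPD} for smooth potentials and in \cite[Theorem 2.1]{KMP} after mollification. We replace the diffusion by one step of Barker's rule \cite{Barker}, which preserves a non-smooth density exactly, and we replace the long-time limit by minimality. The intermediate inequality \eqref{ineq:mono} is known as the first-order form of McCann's displacement convexity of entropy \cite{McCann}. Coupling accept/reject chains by common random numbers is also standard; see, e.g., \cite{PS}. We are not aware of an earlier derivation of \eqref{ineq:mono} from such a step. The passage from Wasserstein to total variation bounds by one smoothing step \cite{MS} and the moment bound \eqref{ineq:moment} (see \cite{DM}) are well known.

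For the implementation of the RGO, the closest work is the later paper \cite{LC24} of Liang and Chen. It has a short analysis of the bundle method that keeps all cuts, with a logarithmic factor, and it treats the radial integral by Wendel's inequality. In \cite{LC22} they avoid that integral through Young's inequality, for a different proposal. Bounds on bundle iterations without logarithms appear in \cite{DG}. Our recursion \eqref{ineq:rec} and its solution are those of the Frank--Wolfe method \cite{Jaggi}, whose duality with bundle methods is developed in \cite{FS,Liang}. Table \ref{tab:tools} compares the tools.

\begin{table}[H]
\centering\small
\begin{tabular}{|>{\centering}p{2cm}|>{\centering}p{4cm}|>{\centering}p{4.6cm}|>{\centering}p{3.8cm}|}
\hline
Step & \cite{LC21} & Other proofs & this paper \tabularnewline
\hline
Mixing & log-Sobolev and Talagrand inequalities, via \cite{LST} & Wasserstein calculus or heat flow \cite{CCSW}; diffusions \cite{VPD,KMP} & one accept/reject move (Lemma \ref{lem:contract}) \tabularnewline
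\hline
Bundle & cited from \cite{LM} & direct, all cuts kept \cite{LC24}; duality \cite{FS,Liang} & Lemma \ref{lem:gap} \tabularnewline
\hline
Rejections & radial integral, Gamma function & radial integral, Wendel's inequality \cite{LC24} & Lemma \ref{lem:gap} and $e^{-t}\ge1-t$ \tabularnewline
\hline
Bias & cited from \cite{CDJB} & --- & $e^{-t}\ge 1-t$ \tabularnewline
\hline
\end{tabular}
\caption{Tools used in the four steps of the complexity proof.}\label{tab:tools}
\end{table}

Other implementations of the RGO allow larger stepsizes and give a better dependence on $d$ \cite{GLL,FYC,VN}. We do not compete with those rates, and we do not treat the extension to smooth potentials in \cite[Section 5]{LC21}.

{\bf Organization.} Section \ref{sec:formulation} fixes the notation and states the mixing bound for ASF. Section \ref{sec:RGO} proves the two key lemmas and describes the RGO. Section \ref{sec:main} gives the total complexity, and Section \ref{sec:conclusion} concludes. The remaining proofs are in Appendix \ref{sec:proofs}.

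\section{Problem formulation and alternating sampling framework}\label{sec:formulation}

Throughout, $f:\R^d\to\R$ is {\bf convex and $M$-Lipschitz continuous}, and an oracle returns $f(x)$ and a subgradient $f'(x)$. Given $x^0\in\R^d$ and $\mu,\eta>0$, define
\[
g:=f+\frac\mu2\|\cdot-x^0\|^2,\qquad g^\eta_y:=g+\frac1{2\eta}\|\cdot-y\|^2,\qquad \eta_\mu:=\frac{\eta}{1+\eta\mu}.
\]
Thus $g_y^\eta$ is the sum of $f$ and a quadratic with Hessian $I/\eta_\mu$. Let $x_g$ be the minimizer of $g$, and let $\hat\pi\propto\exp(-g)$ and $\pi_y\propto\exp(-g^\eta_y)$. These laws have Gaussian tails. We write $\|\rho-\nu\|_{\TV}=\sup_A|\rho(A)-\nu(A)|$.

\begin{algorithm}[H]
\caption{One step of the Alternating Sampling Framework \cite{LST}}\label{alg:ASF}
\begin{algorithmic}
\STATE 1. From the current point $x$, draw $y\sim{\cal N}(x,\eta I)$;
\STATE 2. Draw the next point from $\pi_y$.
\end{algorithmic}
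\end{algorithm}

The two draws are from the conditionals of the joint density proportional to $\exp(-g_y^\eta(x))$. Its $x$-marginal $\hat\pi$ is therefore invariant.

\begin{definition}
A restricted Gaussian oracle for $g$ with stepsize $\eta$ is a procedure that takes $y\in\R^d$ and outputs a sample with law $\pi_y$.
\end{definition}

The following mixing bound is deduced from Lemma \ref{lem:contract} in Appendix \ref{sec:proofs}.

\begin{theorem}\label{thm:outer}
Let $\rho_k$ be the law after $k\ge1$ steps of Algorithm \ref{alg:ASF} started at $z\in\R^d$. Then
\[
\|\rho_k-\hat\pi\|_{\TV}\le\frac{\|z-x_g\|+\sqrt{d/\mu}}{2\sqrt\eta\,(1+\eta\mu)^{k-1}}.
\]
\end{theorem}

\section{Key results: two Lipschitz estimates for the restricted Gaussian oracle}\label{sec:RGO}

Subsection \ref{subsec:contract} shows that $\pi_y$ is a Lipschitz function of $y$. Subsection \ref{subsec:bundle} gives the second Lipschitz estimate and applies it to the bundle method. Subsection \ref{subsec:reject} applies it to rejection sampling.

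\subsection{Contraction from one accept/reject move}\label{subsec:contract}

\begin{lemma}\label{lem:contract}
For all $y,y'\in\R^d$, there is a coupling of $X\sim\pi_y$ and $X'\sim\pi_{y'}$ such that
\[
\left(\E\|X-X'\|^2\right)^{1/2}\le\frac{\|y-y'\|}{1+\eta\mu}.
\]
\end{lemma}

\begin{proof}
Write $V=g^\eta_y$, $V'=g^\eta_{y'}$ and $D=X-X'$, and choose a coupling that minimizes $\E\|D\|^2$. Independently, draw $\xi$ uniformly from $\{-1,1\}^d$ and $U$ uniformly from $[0,1]$. For $\tau\in(0,1]$ and $\sigma(t)=1/(1+e^t)$, set
\[
a=\sigma\big(V(X+\tau\xi)-V(X)\big),\qquad a'=\sigma\big(V'(X'+\tau\xi)-V'(X')\big).
\]
Move $X$ to $X+\tau\xi$ if $U\le a$, and move $X'$ to $X'+\tau\xi$ if $U\le a'$. Each move preserves its marginal by detailed balance, since $\xi$ and $-\xi$ have the same law and
\[
e^{-V(x)}\sigma\big(V(u)-V(x)\big)=\frac1{e^{V(x)}+e^{V(u)}}
\]
is symmetric in $x$ and $u$. The new pair is thus again a coupling, and its cost is no smaller. The moves add $\tau\xi({\bf 1}_{U\le a}-{\bf 1}_{U\le a'})$ to $D$. Expanding the square, averaging over $U$ and dividing by $\tau^2$, we get
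\begin{equation}\label{ineq:perturb}
0\le 2\,\E\left[\frac{a-a'}{\tau}\inner{\xi}{D}\right]+d\,\E|a-a'|.
\end{equation}

Now let $\tau\to0$. Since $X$ and $X'$ have densities, $\nabla V(X)$ and $\nabla V'(X')$ exist almost surely. As $\sigma'(0)=-1/4$,
\[
\frac{a-a'}\tau\to-\frac14\inner{\xi}{\nabla V(X)-\nabla V'(X')}\quad\text{almost surely}.
\]
Since $\sigma$ and $f$ are Lipschitz, we also have $|a-a'|\le C\tau(1+\|X\|+\|X'\|)$ for a constant $C$ independent of $\tau$. Dominated convergence in \eqref{ineq:perturb} and $\E\,\xi\xi^\top=I$ give
\begin{equation}\label{ineq:mono}
\E\inner{\nabla V(X)-\nabla V'(X')}{D}\le0.
\end{equation}
Here $\nabla V(X)-\nabla V'(X')=\nabla f(X)-\nabla f(X')+D/\eta_\mu-(y-y')/\eta$, and convexity gives $\inner{\nabla f(X)-\nabla f(X')}{D}\ge0$. Hence
\[
(1+\eta\mu)\,\E\|D\|^2\le\E\inner{y-y'}{D}\le\|y-y'\|\left(\E\|D\|^2\right)^{1/2}.\qedhere
\]
\end{proof}

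\subsection{Analysis of the proximal bundle method}\label{subsec:bundle}

Both parts of the cost of the RGO are controlled by the next lemma.

\begin{lemma}\label{lem:gap}
Let $\phi:\R^d\to\R$ be $M$-Lipschitz, let $\ell\le\phi$ be affine, and let $r=\phi-\ell$. Then $r$ is $2M$-Lipschitz. Consequently, for all $x,u\in\R^d$ and $\theta\in[0,1]$,
\begin{equation}\label{ineq:gap}
\theta\,r(x)\le r(u)+\frac{\|u-x\|^2}{2\eta_\mu}+2\theta^2\eta_\mu M^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\nabla\ell$. For every $t>0$ we have $0\le r(ts)\le r(0)+t\|s\|(M-\|s\|)$. Hence $\|s\|\le M$, and $r$ is $2M$-Lipschitz. As $r\ge0$, this gives $\theta r(x)\le r(u)+2\theta M\|u-x\|$, and \eqref{ineq:gap} follows by the AM--GM inequality.
\end{proof}

For the rest of the section, fix $y$ and $\delta>0$ and write $g^\eta=g^\eta_y$. The cut at a point $c$ is $\ell_c:=f(c)+\inner{f'(c)}{\cdot-c}$. It is $M$-Lipschitz, lies below $f$, and equals $f$ at $c$. Algorithm \ref{alg:PBS} is the bundle subroutine of \cite{LC21}, with all of its freedom to discard cuts.

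\begin{algorithm}[H]
\caption{Proximal bundle subroutine \cite[Algorithm 3]{LC21}}\label{alg:PBS}
\begin{algorithmic}
\STATE 0. Start with $\tx_0=y$, $C_1=\{y\}$ and $j=1$;
\STATE 1. Form the models $f_j=\max_{c\in C_j}\ell_c$ and $g_j^\eta=f_j+\frac\mu2\|\cdot-x^0\|^2+\frac1{2\eta}\|\cdot-y\|^2$;
\STATE 2. Let $x_j$ minimize $g_j^\eta$ over $\R^d$, and let $\tx_j$ minimize $g^\eta$ over $\{x_j,\tx_{j-1}\}$;
\STATE 3. {\bf Stop} if $t_j:=g^\eta(\tx_j)-g_j^\eta(x_j)\le\delta$;
\STATE 4. With $A_j=\{c\in C_j:\ell_c(x_j)=f_j(x_j)\}$, pick any $C_{j+1}$ with $A_j\cup\{x_j\}\subset C_{j+1}\subset C_j\cup\{x_j\}$;
\STATE 5. Increase $j$ by one and return to step 1.
\end{algorithmic}
\end{algorithm}

One iteration costs one subgradient query and one convex quadratic program. As in \cite{LC21}, the complexity of the sampler is the total number of these {\em bundle iterations}. Each of them provides a quadratic lower bound.

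\begin{lemma}\label{lem:bundle}
Let $q_j:=g_j^\eta(x_j)+\|\cdot-x_j\|^2/(2\eta_\mu)$. Then $q_j\le g^\eta$. If iteration $j$ is not the last, then also $q_j\le g_{j+1}^\eta$.
\end{lemma}

\begin{proof}
Delete from $g_j^\eta$ the finitely many cuts outside $A_j$. The function does not change near $x_j$, so by convexity $x_j$ still minimizes it. Being $(1/\eta_\mu)$-strongly convex, it lies above $q_j$. It lies below $g^\eta$, and below $g_{j+1}^\eta$ because $A_j\subset C_{j+1}$.
\end{proof}

Applying Lemma \ref{lem:gap} to $g_{j+1}^\eta-q_j$ gives the iteration count; see Appendix \ref{sec:proofs}.

\begin{proposition}\label{prop:bundle}
Algorithm \ref{alg:PBS} stops after at most $\max\{2,\lceil8\eta_\mu M^2/\delta\rceil\}$ iterations.
\end{proposition}

\subsection{Analysis of rejection sampling}\label{subsec:reject}

Let $J$ be the index at which Algorithm \ref{alg:PBS} stops, and define
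\[
h:=\frac1{2\eta_\mu}\|\cdot-x_J\|^2+g^\eta(\tx_J)-\delta.
\]

\begin{algorithm}[H]
\caption{Implementation of the RGO \cite[Algorithm 4]{LC21}}\label{alg:RGO}
\begin{algorithmic}
\STATE 1. Run Algorithm \ref{alg:PBS} to obtain $x_J$ and $\tx_J$;
\STATE 2. Draw $X\sim{\cal N}(x_J,\eta_\mu I)$ and $U\sim{\cal U}[0,1]$ independently;
\STATE 3. Output $X$ if $U\le\exp(h(X)-g^\eta(X))$; otherwise return to step 2.
\end{algorithmic}
\end{algorithm}

Applying Lemma \ref{lem:gap} to $g^\eta-h$ gives the number of proposals; see Appendix \ref{sec:proofs}.

\begin{proposition}\label{prop:expected}
The output of Algorithm \ref{alg:RGO} has law $\pi_y$. If $\eta_\mu\le1/(64M^2d)$ and $\delta\le1/32$, then the expected number of proposals is at most $3/2$.
\end{proposition}

\section{Sampling from non-smooth potentials}\label{sec:main}

By {\em the sampler} we mean Algorithm \ref{alg:ASF} with Algorithm \ref{alg:RGO} as its RGO. Its parameters range over the same set as in \cite{LC21}, namely all $\delta,\eta>0$ with
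\begin{equation}\label{ineq:eta}
\frac{\delta}{M^2}\le\eta\le\min\left\{\frac1{64M^2d},\frac1\mu\right\}.
\end{equation}
Subsection \ref{subsec:strong} treats the target $\hat\pi$, and Subsection \ref{subsec:convex} the target $\exp(-f)$. We take $\varepsilon<1$, since any output meets a tolerance $\varepsilon\ge1$. Both theorems are proved in Appendix \ref{sec:proofs}.

\subsection{Total complexity for strongly convex potential}\label{subsec:strong}

The first result contains \cite[Theorem 4.1]{LC21}.

\begin{theorem}\label{thm:g}
Let $\varepsilon\in(0,1)$ and assume \eqref{ineq:eta}. Start the sampler at $x_g$, or at any $z$ with $\|z-x_g\|\le d/(\mu\sqrt\eta)$, and run it for
\[
T=1+\left\lceil\frac2{\eta\mu}\log\frac d{\eta\mu\varepsilon}\right\rceil
\]
steps. Then $\|\rho_T-\hat\pi\|_{\TV}\le\varepsilon$, and the total number of bundle iterations is at most
\begin{equation}\label{cmplx:mu}
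\frac{18M^2}{\mu\delta}\left(1+\log\frac d{\eta\mu\varepsilon}\right).
\end{equation}
The expected number of Gaussian samples is between $2T$ and $5T/2$.
\end{theorem}

\subsection{Total complexity for convex potential}\label{subsec:convex}

The second result is the main theorem of Liang and Chen \cite[Theorem 4.2]{LC21}, with a numerical constant in place of $\tilde{\cal O}$.

\begin{theorem}\label{thm:f}
Let $\pi\propto\exp(-f)$ be a probability distribution on $\R^d$, with $f$ convex and $M$-Lipschitz. Let $x_{\min}$ minimize $f$, and let ${\cal M}_4=\int\|x-x_{\min}\|^4\,d\pi(x)$. Given $x^0\in\R^d$ and $\varepsilon\in(0,1)$, set
\[
R=\sqrt{{\cal M}_4}+\|x^0-x_{\min}\|^2,\qquad\mu=\frac{\varepsilon}{\sqrt2R},
\]
and take any $\delta,\eta>0$ satisfying \eqref{ineq:eta}. Run the sampler as in Theorem \ref{thm:g} with tolerance $\varepsilon/4$. Then the law of its output is within $\varepsilon$ of $\pi$ in total variation, and the total number of bundle iterations is at most
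\begin{equation}\label{cmplx:f}
\frac{51M^2R}{\varepsilon\delta}\log\frac{dR}{\eta\varepsilon^2}.
\end{equation}
\end{theorem}

The proof shows that $M^2R\ge1$, so $\delta=1/(64d)$ and $\eta=1/(64M^2d)$ always satisfy \eqref{ineq:eta}. With this choice each RGO call takes at most eight bundle iterations, and \eqref{cmplx:f} is $\tilde{\cal O}(M^2dR\,\varepsilon^{-1})$.

\begin{remark}
The minimizer $x_g$ need not be computed. Since $\mu(x^0-x_g)\in\partial f(x_g)$, we have $\|x^0-x_g\|\le M/\mu\le d/(\mu\sqrt\eta)$. Both theorems therefore allow the sampler to start at $x^0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the complexity bound of Liang and Chen from two elementary estimates. Perturbing an optimal coupling by one accept/reject move gives the mixing time. The Lipschitz bound on the gap above an affine minorant gives the cost of each step. The first argument uses the Lipschitz continuity of $f$ only to justify dominated convergence, so it may also be useful for other Gibbs samplers with non-smooth conditionals.

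\begin{thebibliography}{99}\small

\bibitem{Barker} A.~A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. {\em Australian Journal of Physics}, 18, 1965.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\em Journal of Functional Analysis}, 22, 1976.

\bibitem{CDJB} N.~Chatterji, J.~Diakonikolas, M.~I. Jordan, and P.~Bartlett. Langevin Monte Carlo without smoothness. In {\em AISTATS}, 2020.

\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In {\em COLT}, 2022. arXiv:2202.06386.

\bibitem{DG} M.~D\'iaz and B.~Grimmer. Optimal convergence rates for the proximal bundle method. arXiv:2105.07874, 2021.

\bibitem{DM} A.~Durmus and \'E.~Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. {\em Bernoulli}, 25, 2019.

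\bibitem{FYC} J.~Fan, B.~Yuan, and Y.~Chen. Improved dimension dependence of a proximal algorithm for sampling. In {\em COLT}, 2023. arXiv:2302.10081.

\bibitem{FS} D.~Fersztand and X.~A. Sun. The proximal bundle algorithm under a Frank--Wolfe perspective: an improved complexity analysis. Preprint, 2024.

\bibitem{GLL} S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via exponential mechanism. In {\em COLT}, 2022.

\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In {\em ICML}, 2013.

\bibitem{KMP} K.~A. Khudiakova, J.~Maas, and F.~Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151, 2024.

\bibitem{LST} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In {\em COLT}, 2021. Numbering follows the corrected version, arXiv:2010.03106.

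\bibitem{Liang} J.~Liang. Primal-dual proximal bundle and conditional gradient methods for convex problems. arXiv:2412.00585, 2024.

\bibitem{LC21} J.~Liang and Y.~Chen. A proximal algorithm for sampling from non-smooth potentials. In {\em Winter Simulation Conference}, 2022. Numbering follows arXiv:2110.04597.

\bibitem{LC22} J.~Liang and Y.~Chen. A proximal algorithm for sampling from non-convex potentials. arXiv:2205.10188, 2022.

\bibitem{LC24} J.~Liang and Y.~Chen. Proximal oracles for optimization and sampling. arXiv:2404.02239, 2024.

\bibitem{LM} J.~Liang and R.~D.~C. Monteiro. A unified analysis of a class of proximal bundle methods for solving hybrid convex composite optimization problems. arXiv:2110.01084, 2021.

\bibitem{MS} N.~Madras and D.~Sezer. Quantitative bounds for Markov chain convergence: Wasserstein and total variation distances. {\em Bernoulli}, 16, 2010.

\bibitem{McCann} R.~J. McCann. A convexity principle for interacting gases. {\em Advances in Mathematics}, 128, 1997.

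\bibitem{PS} T.~P. Papp and C.~Sherlock. Scalable couplings for the random walk Metropolis algorithm. arXiv:2211.12585, 2022.

\bibitem{VN} R.~Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

\bibitem{Villani} C.~Villani. {\em Optimal Transport: Old and New}. Springer, 2009.

\bibitem{VPD} M.~Vono, D.~Paulin, and A.~Doucet. Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. arXiv:1905.11937, 2019.

\end{thebibliography}

\appendix

\section{Deferred proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Theorem \ref{thm:outer}]
Let $Z\sim{\cal N}(0,I)$. The two halves of an ASF step act on bounded Borel functions by
\[
G\phi(x)=\E\,\phi(x+\sqrt\eta Z),\qquad K\phi(y)=\int\phi\,d\pi_y.
\]
For a Borel set $A$, we thus have $\rho_k(A)=\psi(z)$ with $\psi=(GK)^k{\bf 1}_A$.

If $0\le\phi\le1$ and $v$ is a unit vector, differentiating the Gaussian density gives
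\[
\inner{v}{\nabla G\phi(x)}=\frac1{\sqrt\eta}\,\E\left[\left(\phi(x+\sqrt\eta Z)-\tfrac12\right)\inner vZ\right]\le\frac1{2\sqrt\eta}.
\]
So $GK{\bf 1}_A$ is $1/(2\sqrt\eta)$-Lipschitz. The operator $G$ does not increase Lipschitz constants, and by Lemma \ref{lem:contract} the operator $K$ divides them by at least $1+\eta\mu$. Let $X\sim\hat\pi$. By invariance $\hat\pi(A)=\E\psi(X)$, and hence
\[
|\rho_k(A)-\hat\pi(A)|=|\psi(z)-\E\psi(X)|\le\frac{\|z-x_g\|+\E\|X-x_g\|}{2\sqrt\eta\,(1+\eta\mu)^{k-1}}.
\]
Finally, strong convexity of $g$ and integration by parts give
\begin{equation}\label{ineq:moment}
\mu\,\E\|X-x_g\|^2\le\E\inner{\nabla g(X)}{X-x_g}=d,
\end{equation}
so that $\E\|X-x_g\|\le\sqrt{d/\mu}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:bundle}]
Suppose that iteration $j$ is not the last, and let $r=g_{j+1}^\eta-q_j$. The quadratic terms cancel, so $r$ is the $M$-Lipschitz function $f_{j+1}$ minus an affine function. Also $r\ge0$ by Lemma \ref{lem:bundle}. Since $x_j\in C_{j+1}$, the choice of $\tx_j$ and $\tx_{j+1}$ gives
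\begin{gather*}
r(x_j)=g^\eta(x_j)-g_j^\eta(x_j)\ge t_j,\\
r(x_{j+1})+\frac{\|x_{j+1}-x_j\|^2}{2\eta_\mu}=g_{j+1}^\eta(x_{j+1})-g_j^\eta(x_j)\le t_j-t_{j+1}.
\end{gather*}
Hence \eqref{ineq:gap} with $(x,u)=(x_j,x_{j+1})$ yields
\begin{equation}\label{ineq:rec}
t_{j+1}\le(1-\theta)t_j+2\theta^2\eta_\mu M^2\qquad\text{for all }\theta\in[0,1].
\end{equation}
Taking $\theta=2/(j+1)$, we get $j(j+1)t_{j+1}\le(j-1)j\,t_j+8\eta_\mu M^2$. This telescopes to $t_{j+1}\le8\eta_\mu M^2/(j+1)$, and the claim follows from the stopping rule.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:expected}]
The stopping rule and Lemma \ref{lem:bundle} give $h=q_J+t_J-\delta\le g^\eta$, so $r:=g^\eta-h\ge0$. A proposal has density proportional to $e^{-h}$ and is accepted with probability $e^{-r}$. The output therefore has law $\pi_y$.

Again the quadratic terms cancel, so $r$ is $f$ minus an affine function. By the definition of $h$, we have $r(\tx_J)+\|\tx_J-x_J\|^2/(2\eta_\mu)=\delta$. Thus \eqref{ineq:gap} with $\theta=1$ gives $r(x_J)\le\delta+2\eta_\mu M^2$. Since $r$ is $2M$-Lipschitz and a proposal $X$ satisfies $\E\|X-x_J\|\le\sqrt{\eta_\mu d}$,
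\[
\E\,r(X)\le\delta+2\eta_\mu M^2+2M\sqrt{\eta_\mu d}\le\frac1{32}+\frac1{32}+\frac14<\frac13.
\]
Each proposal is accepted with probability $\E\,e^{-r(X)}\ge1-\E\,r(X)>2/3$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:g}]
The RGO is exact by Proposition \ref{prop:expected}, so Theorem \ref{thm:outer} applies. Since $\eta\mu\le1$, we have $\sqrt{d/\mu}\le d/(\mu\sqrt\eta)$ and $1+\eta\mu\ge e^{\eta\mu/2}$. Therefore
\[
\|\rho_T-\hat\pi\|_{\TV}\le\frac d{\eta\mu}\,e^{-\eta\mu(T-1)/2}\le\varepsilon.
\]
Since $\eta_\mu\le\eta$ and $\eta M^2/\delta\ge1$, each step takes at most $9\eta M^2/\delta$ bundle iterations by Proposition \ref{prop:bundle}. Multiplying by $T\le\frac2{\eta\mu}\big(1+\log\frac d{\eta\mu\varepsilon}\big)$ gives \eqref{cmplx:mu}. Finally, \eqref{ineq:eta} implies the hypotheses of Proposition \ref{prop:expected}. Each step thus draws one Gaussian for $y$ and, in expectation, between $1$ and $3/2$ proposals.
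\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:f}]
Let $X\sim\pi$ and $w=\mu\|\cdot-x^0\|^2/2\ge0$. Then $d\hat\pi/d\pi=e^{-w}/\E\,e^{-w(X)}\ge e^{-w}\ge1-w$. For every Borel set $A$, it follows that
\[
\pi(A)-\hat\pi(A)\le\E\,w(X)\le\mu\left(\E\|X-x_{\min}\|^2+\|x^0-x_{\min}\|^2\right)\le\mu R=\frac\varepsilon{\sqrt2}.
\]
Together with Theorem \ref{thm:g}, this gives $\|\rho_T-\pi\|_{\TV}\le\varepsilon/4+\varepsilon/\sqrt2<\varepsilon$.

Put $B=dR/(\eta\varepsilon^2)$. With tolerance $\varepsilon/4$, the bound \eqref{cmplx:mu} equals
\[
\frac{18\sqrt2\,M^2R}{\varepsilon\delta}\log\left(4\sqrt2\,eB\right).
\]
It remains to absorb the constant inside the logarithm. Integration by parts gives $d=\E\inner{\nabla f(X)}{X-x_{\min}}\le M\sqrt R$. Hence $M^2R\ge1$, and $B\ge64$ by \eqref{ineq:eta}. So $\log(4\sqrt2\,eB)\le2\log B$, and \eqref{cmplx:f} follows from $36\sqrt2<51$.
\end{proof}

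\end{document}
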